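\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hi}{\mathbb{H}}
\newcommand{\Sg}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title[Sharp conditions for Hilbert space-valued linear processes]
{Sharp conditions in the functional central limit theorem for linear processes
with a normal memory operator}
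\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the process $X_k=\sum_{j\ge0}(j+1)^{-N}\eps_{k-j}$ in a complex
separable Hilbert space, where $N$ is bounded and normal with symbol $d$,
$\frac12<\re d<1$, and the series converges in mean square. We determine the
variance functions for which the functional central limit theorem holds
throughout each of three classes of stationary ergodic innovations: independent
sequences, martingale differences, and white noises that obey Donsker's theorem
and, coordinatewise, Doob's inequality. The variance function has to integrate
$|1-d|^{-2}$, $|1-d|^{-1}(1-\re d)^{-1}$ and $(1-\re d)^{-2}$, respectively.
Whenever the integral diverges, we construct innovations in the class, with the
given variance function, whose normalized paths are unbounded in probability.
Thus the theorem can fail for martingale differences although it holds for
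independent innovations with the same marginal law. For martingale differences
we also find a logarithmic moment condition, which is optimal if the spectrum of
$N$ contains a non-real point with real part one.
\end{abstract}
\maketitle

\section{Introduction}
Let $N$ be a bounded normal operator on a complex separable Hilbert space $\Hi$,
and let $(\eps_k)_{k\in\Z}$ be a stationary sequence of centered, square
integrable and uncorrelated $\Hi$-valued random variables. This paper concerns
the linear process
\begin{equation}\label{process}
X_k=\sum_{j=0}^\infty (j+1)^{-N}\eps_{k-j},\qquad k\in\Z,
\end{equation}
its partial sums $S_n=X_1+\dots+X_n$ and the polygonal lines
$\zeta_n(t)=S_{\lfloor nt\rfloor}+\{nt\}X_{\lfloor nt\rfloor+1}$, $t\in[0,1]$.
We ask how far the assumptions on the innovations can be relaxed before the
functional central limit theorem breaks down.

For real-valued processes, independence of the innovations is usually
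dispensable. With summable coefficients, \citet[Theorem 5]{PU} show that the
invariance principle is inherited from any stationary innovations that satisfy
it together with a maximal inequality. Under long memory with regularly varying
variance, martingale differences need only two moments, as independent
innovations do \citep[Theorem 3.1]{DMP}. The counterexamples of \citet{WW} and
\citet{MP} to the invariance principle already have independent innovations.

Long memory with an operator exponent was studied by \citet{RS} for a
self-adjoint operator commuting with the covariance of $\eps_0$, and by
\citet{CR13,CR14} for real multiplication operators. \citet{Du} treats
\eqref{process} with normal $N$. Write $N$ as multiplication by a function $d$
on $L_2(\mu,\C)$, and put $h=\re d\in(\frac12,1)$ and
$\sigma^2(s)=E|\eps_0(s)|^2$. For independent innovations, D\"uker proves the
central limit theorem if
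\begin{equation}\label{old}
\int\frac{\sigma^2}{(1-h)^2}\,d\mu<\infty\quad\text{and}\quad
\int\frac{\sigma^2}{(1-h)(2h-1)}\,d\mu<\infty .
\end{equation}
The functional version in that paper, like that of \citet{CR14}, requires in
addition that $h$ be bounded away from $1$ or that $\|\eps_0/(1-h)\|$ have a
moment of order $p>2$. Later work on such models deals with existence and
prediction \citep{DR} and with sample autocovariances \citep{DZ}.

We show that \eqref{old} alone implies the functional central limit theorem for
every stationary ergodic white noise that obeys Donsker's theorem and,
coordinatewise, Doob's inequality. For this class no weaker condition on
$\sigma^2$ will do. For martingale differences the weight $(1-h)^{-2}$ can be
lowered to $|1-d|^{-1}(1-h)^{-1}$ and no further, and for independent innovations
the exact weight is $|1-d|^{-2}$. The three weights coincide when $N$ is
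self-adjoint, so the distinction appears only with the passage to normal
operators. Our main contribution is the construction of the dependent
innovations that prove sharpness.

The mechanism is as follows. An innovation at lag $m$ enters a partial sum with
a weight close to $m^{1-d}/(1-d)$. These weights lie on a logarithmic spiral
whose length is $|1-d|/(1-h)$ times its radius. A white noise can follow the
spiral and gain this whole factor. A martingale cannot choose the sign of its
next step. Having seen the sign, however, it can choose how long to pause, and
so rotate the weight that the step will eventually receive. Repeating this on
shorter and shorter time scales gains the square root of the factor.

Section \ref{main} states the theorems and Section \ref{appl} evaluates them for
a convolution operator. Section \ref{prel} collects the maximal inequalities and
the building blocks of the examples. The theorems are derived from them in
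Section \ref{proofs}, and the appendix proves the statements of Section
\ref{prel}.

\section{Main results}\label{main}
By the spectral theorem we may assume that $\Hi=L_2(\mu,\C)$ for a
$\sigma$-finite measure space $(\Sg,\mathcal S,\mu)$ and that $N$ is
multiplication by a function $d$ with $|d|\le\|N\|_{op}$. \emph{Throughout,
$h(s)=\re d(s)\in(\frac12,1)$ for all $s\in\Sg$.} We put $A=I-N$ and
$H=\frac32I-N$. Covariances refer to $\Hi$ as a real Hilbert space. The
\emph{variance function} of the innovations is $\sigma^2(s)=E|\eps_0(s)|^2$.
A measurable function $\sigma^2\ge0$ is called \emph{admissible} if
\[
\int_\Sg\frac{\sigma^2}{2h-1}\,d\mu<\infty .
\]
For uncorrelated innovations this says exactly that \eqref{process} converges in
mean square.

Among the strictly stationary ergodic sequences with $E\eps_0=0$ and
$E\|\eps_0\|^2<\infty$ we distinguish three classes. The class $\cE_0$ consists
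of the independent sequences and $\cE_1$ of the martingale difference sequences.
The class $\cE_2$ consists of the uncorrelated sequences with the following two
properties.
\begin{itemize}
\item[(D1)] The polygonal lines through the points
$(k/n,\,n^{-1/2}\sum_{j=1}^k\eps_j)$ converge in distribution in $C([0,1],\Hi)$
to a Brownian motion $B$ such that $B(1)$ has the covariance of $\eps_0$.
\item[(D2)] There is a constant $K$ such that
$E\max_{k\le n}|\sum_{j=1}^k\eps_j(s)|^2\le Kn\sigma^2(s)$ for all $n$ and
almost all $s$.
\end{itemize}
The martingale invariance principle and Doob's inequality give
$\cE_0\subset\cE_1\subset\cE_2$. With $\cE_\kappa$ we associate the integral
\[
\cI_\kappa=\int_\Sg\frac{\sigma^2}{|1-d|^{2-\kappa}(1-h)^{\kappa}}\,d\mu,
\qquad \kappa=0,1,2 .
\]
Clearly $\cI_0\le\cI_1\le\cI_2$. Condition \eqref{old} holds if and only if
$\sigma^2$ is admissible and $\cI_2<\infty$.

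If $\cI_0<\infty$, then $\eta_k=A^{-1}\eps_k$ takes values in $\Hi$ and
$E\|\eta_0\|^2=\cI_0$. For admissible $\sigma^2$ we then extend $B$ to a
two-sided Brownian motion and define
\[
G(t)=\int_\R\big((t-u)_+^{A}-(-u)_+^{A}\big)A^{-1}\,dB(u),\qquad t\in[0,1],
\]
with $0^A=0$. This is the operator self-similar Gaussian limit of \citet{Du}.
Scaling shows that $E\|G(t)-G(t')\|^2$ is at most a constant times
$|t-t'|\,(\cI_0+\int\sigma^2(2h-1)^{-1}d\mu)$, so we may take $G$ continuous.
The functional central limit theorem is the statement
\begin{equation}\label{fclt}
n^{-H}\zeta_n\overset{D}{\longrightarrow}G\quad\text{in }C([0,1],\Hi).
\end{equation}
Our examples violate it in the following strong sense:
\begin{equation}\label{expl}
\max_{k\le n}\|n^{-H}S_k\|\longrightarrow\infty
\quad\text{in probability along a subsequence.}
\end{equation}

\begin{theorem}\label{thm1}
Let $\sigma^2$ be admissible and $\kappa\in\{0,1,2\}$.
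\begin{itemize}
\item[(i)] If $\cI_\kappa<\infty$, then \eqref{fclt} holds for every sequence in
$\cE_\kappa$ with variance function $\sigma^2$.
\item[(ii)] If $\cI_\kappa=\infty$, then \eqref{expl} holds for some sequence in
$\cE_\kappa$ with variance function $\sigma^2$.
\item[(iii)] If $\cI_0<\infty$, the finite-dimensional distributions of
$n^{-H}\zeta_n$ converge to those of $G$ for every sequence in $\cE_2$ with
variance function $\sigma^2$.
\end{itemize}
\end{theorem}

Suppose that $\cI_0<\infty=\cI_1$. The martingale differences in (ii) then
satisfy the central limit theorem but not its functional form. Replacing them by
independent copies of $\eps_0$ changes neither their marginal law nor their
covariances, and it restores \eqref{fclt}.

Higher moments can compensate for the divergence of $\cI_1$. The next theorem
says what has to take the place of the assumption $p>2$. For an integrable
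random variable $\Xi\ge0$ let
\[
\cJ(\Xi)=\int_2^\infty\frac{(E[\Xi;\,\Xi>x])^{1/2}}{x\sqrt{\log x}}\,dx .
\]

\begin{theorem}\label{thm2}
\begin{itemize}
\item[(i)] Let $(\eps_k)\in\cE_1$ have an admissible variance function with
$\cI_0<\infty$, and put $\Sigma_k=E(\|\eta_k\|^2\mid\eps_j,\,j<k)$. If
$\cJ(\|\eta_0\|^2)<\infty$, or more generally if $\cJ(\Sigma_0)<\infty$, then
\eqref{fclt} holds.
\item[(ii)] Suppose that the spectrum of $N$ contains a point $1+\ii\tau$ with
$\tau\in\R\setminus\{0\}$. For every integrable $\Xi\ge0$ with $\cJ(\Xi)=\infty$
there is a sequence in $\cE_1$ with admissible variance function such that
$\|\eta_0\|^2$ has the law of $\Xi$ and \eqref{expl} holds.
\end{itemize}
\end{theorem}

In particular, for $N$ as in (ii) and martingale differences with admissible
variance function, the condition
\begin{equation}\label{loglog}
E\,\|\eta_0\|^2\log(3+\|\eta_0\|)\big(\log\log(3+\|\eta_0\|)\big)^\beta<\infty
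\end{equation}
implies \eqref{fclt} when $\beta>1$ and does not when $\beta=1$. We do not claim
that the condition in (i) is optimal if the spectrum meets the line $\re z=1$
only at $z=1$.

\section{Application: One-sided convolution operator}\label{appl}
The three conditions already differ for the operator
\[
Nf(x)=\frac23f(x)+\frac13\int_0^\infty e^{-y}f(x-y)\,dy
\]
on $L_2(\R)$. The Fourier transform turns it into multiplication by
$d(s)=\frac23+\frac1{3(1+\ii s)}$ on $\Sg=\R\setminus\{0\}$, and
$\sigma^2(s)=E|\widehat{\eps_0}(s)|^2$. Since $h>\frac23$, every integrable
$\sigma^2$ is admissible. Moreover,
\[
|1-d(s)|=\frac{|s|}{3\sqrt{1+s^2}},\qquad 1-h(s)=\frac{s^2}{3(1+s^2)},
\]
so that $\cI_\kappa=9\int(1+s^{-2})^{1+\kappa/2}\sigma^2(s)\,ds$. Theorem
\ref{thm1} takes the following form.

\begin{corollary}
For this operator and an integrable $\sigma^2\ge0$, the functional central limit
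theorem holds for all sequences in $\cE_\kappa$ with variance function
$\sigma^2$ if and only if
\[
\int_{-1}^1|s|^{-2-\kappa}\sigma^2(s)\,ds<\infty .
\]
\end{corollary}

If $\sigma^2(s)$ is of exact order $|s|^\beta$ at the origin, the condition is
$\beta>1$ for $\cE_0$, $\beta>2$ for $\cE_1$ and $\beta>3$ for $\cE_2$.

\section{Preliminary results}\label{prel}
We write $a=1-d$ and $\alpha=1-h=\re a$, and we identify bounded functions on
$\Sg$ with multiplication operators. The letters $c$ and $C$ denote positive
constants that depend at most on $\|N\|_{op}$ and may change from line to line.
For a random variable, $\|\cdot\|_p$ is the norm in $L_p(P)$. Put
$b(m)=\sum_{j=1}^mj^{-d}$, and $b(m)=0$ for $m\le0$. Then
\begin{equation}\label{Sk}
S_k=\sum_{j\le k}\big(b(k-j+1)-b(1-j)\big)\eps_j .
\end{equation}

\begin{lemma}\label{kernel}
For all $m\ge1$ and $t\in\R$ we have, pointwise on $\Sg$,
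\[
\Big|b(m)-\frac{m^a}{a}\Big|\le\frac{C}{|a|}\qquad\text{and}\qquad
\Big|\sum_{j=1}^mj^{-d}e^{\ii jt}\Big|\le\frac{Cm^\alpha}{|a|}.
\]
\end{lemma}

\subsection*{Maximal inequalities}
Let $g(1),\dots,g(m)$ be bounded operators on a separable Hilbert space, let
$g(0)=0$, and let $\xi_1,\dots,\xi_m$ be vectors in that space. Define
\begin{gather*}
|g|_\infty=\max_j\|g(j)\|_{op},\qquad
|g|_v=\sum_{j=1}^m\|g(j)-g(j-1)\|_{op},\\
(g*\xi)_k=\sum_{j=1}^kg(k-j+1)\xi_j,\qquad
\cM(g,\xi)=\max_{k\le m}\|(g*\xi)_k\| .
\end{gather*}
Summation by parts gives
\begin{equation}\label{abel}
\cM(g,\xi)\le|g|_v\max_{k\le m}\|\xi_1+\dots+\xi_k\| .
\end{equation}
For martingales, $|g|_v$ can be replaced by its geometric mean with
$|g|_\infty$.

\begin{lemma}\label{max1}
If $\xi_1,\dots,\xi_m$ are martingale differences, then
\[
E\,\cM(g,\xi)^2\le256\,|g|_\infty|g|_v\sum_{j=1}^mE\|\xi_j\|^2 .
\]
\end{lemma}

This is a form of the interpolation estimate by which \citet{PX} prove
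L\'epingle's inequality. We include a short proof, with stopping times relative
to the running maximum as in \citet{ZK}. For maximal inequalities for
convolutions with a semigroup in continuous time, and for their limitations, see
\citet{VW}. The next lemma rests on chaining with a truncation at every scale,
an idea familiar from \citet{Os}.

\begin{lemma}\label{max2}
Let $q\ge1$ be an integer. Suppose that $|g|_\infty\le1$ and
$\|g(j)-g(j-1)\|_{op}\le1/j$ for all $j$. Let $\xi_1,\dots,\xi_m$ be martingale
differences for a filtration $(\cF_j)$, with
$E(\|\xi_j\|^2\mid\cF_{j-1})\le2^{q/8}$ and $E\|\xi_j\|^2\le v$. Then there is a
random variable $Z\ge0$ with $EZ\le C(\sqrt{qv}+2^{-q/16})$ and
\[
P\big(\cM(g,\xi)>Z\sqrt m\big)\le C2^{-q/8}.
\]
\end{lemma}

We shall apply these bounds to $g_n(j)=a\,n^{-a}b(j)$, $1\le j\le2n$. Lemma
\ref{kernel} and the inequality $\sum_{j\le m}j^{-h}\le m^\alpha/\alpha$ show
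that, at every point of $\Sg$,
\begin{equation}\label{gn}
|g_n|_\infty\le C,\qquad |g_n|_v\le\frac{2|a|}{\alpha},\qquad
|g_n(j)-g_n(j-1)|\le\frac Cj .
\end{equation}

\begin{proposition}\label{red}
Let $(\eps_k)\in\cE_2$ have an admissible variance function with
$\cI_0<\infty$, and put $\eta^\delta_j=1_{\{\alpha<\delta\}}\eta_j$. The
finite-dimensional distributions of $n^{-H}\zeta_n$ converge to those of $G$.
Moreover, \eqref{fclt} holds if
\begin{equation}\label{crit}
\lim_{\delta\to0}\sup_nP\big(\cM(g_n,\eta^\delta)>x\sqrt n\big)=0
\quad\text{for all }x>0 .
\end{equation}
\end{proposition}

\subsection*{Building blocks of the examples}
As in many counterexamples for stationary sequences, see for instance
\citet{DV}, we place rare patterns in a tower. A \emph{word} is a random finite
sequence $\omega=(\omega_1,\dots,\omega_L)$ in $\Hi$, whose length $L\ge1$ may be
random. We set $\omega_j=0$ for $j\notin\{1,\dots,L\}$ and speak of a
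\emph{martingale word} if $(\omega_j)_{j\ge1}$ is a martingale difference
sequence. The \emph{response} to the word is
\[
\Gamma(\omega)=\sum_{j=1}^Lb(L-j+1)\omega_j .
\]
Suppose that for each $q\ge1$ we have an integer $L_q$ and a word $\omega^q$ of
length at most $L_q$, whose letters vanish outside $\{\alpha\le2/q\}$, such that
\begin{equation}\label{gain}
P\big(\|L_q^{-A}\Gamma(\omega^q)\|\ge cq\sqrt{n_q}\big)\ge c,
\qquad\text{where }n_q=4^qL_q .
\end{equation}
Form a new word by taking $\omega^q$ with probability $q/n_q$, $q\ge1$, and the
one-letter word $(0)$ with the remaining probability. Multiply it by an
independent fair sign. Since $\sum_qq4^{-q}=\frac49$, this is possible, and the
mean length $\lambda$ lies in $[1,2)$.

Let $(\eps'_k)_{k\in\Z}$ be the stationary concatenation of independent copies
of this word. That is, the word covering time $0$ is biased by its length, time
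$0$ is placed uniformly in it, and all other words are independent unbiased
copies. Then $P(\eps'_0=0)>0$, and a copy of $\pm\omega^q$ starts at a given
time with probability $q/(\lambda n_q)$. Hence, for even measurable $\phi\ge0$
with $\phi(0)=0$,
\begin{equation}\label{freq}
E\phi(\eps'_0)\le\sum_q\frac q{n_q}\,E\sum_j\phi(\omega^q_j).
\end{equation}

\begin{proposition}\label{glue}
\begin{itemize}
\item[(i)] The sequence $(\eps'_k)$ is ergodic. If all $\omega^q$ are martingale
words and $E\|\eps_0'\|<\infty$, it is a martingale difference sequence.
\item[(ii)] Let $\eps_k=\eps'_k+\eps''_k$ be stationary, centered and
uncorrelated, with admissible variance function. Suppose that the sequence of
signs is independent of the family formed by $(\eps''_k)$, the unsigned words
and their positions. Then \eqref{expl} holds along $(n_q)$.
\end{itemize}
\end{proposition}

It remains to describe martingale words with a large response. Put
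$\varrho_*=2+2\|N\|_{op}$, and for $0<\varrho\le\varrho_*$ let
\[
\gamma=e^{1/(2\varrho)},\qquad Q=Q(\varrho)=\lceil16\varrho_*\gamma\rceil .
\]
Let $J\ge1$ be an integer and $f\in\Hi$ a unit vector such that
\begin{equation}\label{supp}
\varrho/2\le|a|\le\varrho\quad\text{and}\quad\alpha\le\varrho/J
\quad\text{on }\{f\ne0\}.
\end{equation}
Let $\ell$ be a multiple of $Q^{J+1}$ and put $\ell_i=\ell Q^{-i}$. Choose
integers $1\le w_i\le\ell_{i+1}$ and independent, bounded, symmetric real random
variables $y_{iu}$, $1\le i\le J$, $1\le u\le w_i$, whose laws depend only on
$i$. Write $z_i=\sum_uy_{iu}$. The word consists of $J$ consecutive blocks.
Block $i$ starts with the $w_i$ letters
\[
y_{iu}\,\ell_i^{\,\ii\im d}f,\qquad u=1,\dots,w_i,
\]
and ends with a pause of $e_i$ zeros, where
\[
e_i=\begin{cases}
e_i^+:=\lceil\gamma\ell_i\rceil&\text{if }z_i>0,\\
e_i^-:=\ell_i&\text{if }z_i\le0 .
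\end{cases}
\]

\begin{lemma}\label{word}
This is a martingale word $\omega$ of length at most $\ell$. If
$E|z_i|\ge\frac12\|z_i\|_2>0$ for all $i$, then
\[
P\Big(\|\ell^{-A}\Gamma(\omega)\|\ge\frac c\varrho\sum_{i=1}^J\|z_i\|_2\Big)\ge c .
\]
\end{lemma}

With deterministic pauses, the response would be at most of order
$\varrho^{-1}(\sum_i\|z_i\|_2^2)^{1/2}$.

\section{Proofs of the main results}\label{proofs}
We first rewrite $\cJ$ as a series. Fix $x_0>1$ and put $x_l=x_0^{2^l}$ and
$v_l=E[\Xi;\,x_l<\Xi\le x_{l+1}]$. The integral of $1/(x\sqrt{\log x})$ over
$(x_l,x_{l+1}]$ is a constant multiple of $2^{l/2}$, and
$\sqrt{v_l}\le(E[\Xi;\,\Xi>x_l])^{1/2}\le\sum_{r\ge l}\sqrt{v_r}$. Therefore
\begin{equation}\label{series}
\cJ(\Xi)<\infty\iff\sum_l\sqrt{2^lv_l}<\infty .
\end{equation}
For $\Xi=\|\eta_0\|^2$, condition \eqref{loglog} means that
$\sum_l2^ll^\beta v_l<\infty$. The remark after Theorem \ref{thm2} thus follows
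from the Cauchy--Schwarz inequality if $\beta>1$, and from the choice
$2^lv_l=(l\log l)^{-2}$ for large $l$ if $\beta=1$.

We prove the limit theorems first and then construct the examples.

\begin{proof}[Proof of Theorem \ref{thm2}(i)]
By Jensen's inequality,
\[
E[\Sigma_0;\,\Sigma_0>2x]\le2E(\Sigma_0-x)_+
\le2E[\|\eta_0\|^2;\,\|\eta_0\|^2>x],
\]
so it suffices to assume $\cJ(\Sigma_0)<\infty$. Take $x_l=2^{2^l}$,
$V_0=[0,x_1]$ and $V_l=(x_l,x_{l+1}]$ for $l\ge1$. Then $\eta^\delta_j$ is the
sum over $l$ of the martingale differences $\eta_j^\delta1\{\Sigma_j\in V_l\}$.
Their conditional variances are at most $2^{2^{l+1}}$. Their variances
$v_{\delta,l}$ are at most $E[\Sigma_0;\,\Sigma_0\in V_l]$ and tend to zero with
$\delta$.

Fix $q\ge1$. By \eqref{gn} we may apply Lemma \ref{max2} to $g_n/C$ and the
$l$-th sequence, with $q+2^{l+4}$ in place of $q$. Summing over $l$ and using
Markov's inequality, we obtain
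\[
P\big(\cM(g_n,\eta^\delta)>x\sqrt n\big)
\le C2^{-q/8}+\frac Cx\Big(2^{-q/16}+\sum_l\sqrt{(q+2^{l+4})v_{\delta,l}}\Big).
\]
By \eqref{series} and dominated convergence, the last sum tends to zero with
$\delta$. As $q$ is arbitrary, \eqref{crit} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(i) and (iii)]
Part (iii) is contained in Proposition \ref{red}. If $\kappa=0$, then $\Sigma_0$
is constant and Theorem \ref{thm2}(i) applies. For $\kappa=1,2$ we start from
\[
\cM(g_n,\eta^\delta)^2\le
\int_{\{\alpha<\delta\}}\cM\big(g_n(\cdot)(s),\eta(s)\big)^2\,\mu(ds).
\]
If $\kappa=1$, then $(\eta_j(s))_j$ is a scalar martingale difference sequence
for almost all $s$. By Lemma \ref{max1} and \eqref{gn}, the integrand has
expectation at most $Cn\sigma^2/(|a|\alpha)$. If $\kappa=2$, then \eqref{abel},
\eqref{gn} and (D2) give the bound $8Kn\sigma^2/\alpha^2$. In both cases
$\cI_\kappa<\infty$ implies \eqref{crit}.
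\end{proof}

In the examples that use Proposition \ref{glue}, $(\eps_k)$ is a stationary
function of $(\eps_k')$ and an independent i.i.d.\ sequence. It is therefore
ergodic.

\begin{proof}[Proof of Theorem \ref{thm1}(ii)]
\emph{Independent innovations.} Let $\eps_k=\chi_k\sigma$ with independent
standard normal $\chi_k$. By \eqref{Sk} and Lemma \ref{kernel},
\[
E|n^{-H}S_n(s)|^2\ge\frac{\sigma^2}{n^{1+2\alpha}}\sum_{m=1}^n|b(m)|^2
\longrightarrow\frac{\sigma^2}{(1+2\alpha)|a|^2}.
\]
Fatou's lemma gives $E\|n^{-H}S_n\|^2\to\infty$. A centered Gaussian vector $Y$
whose covariance has eigenvalues $\lambda_j$ satisfies
$Ee^{-\|Y\|^2/2}=\prod_j(1+\lambda_j)^{-1/2}\le(1+E\|Y\|^2)^{-1/2}$. Hence
$\|n^{-H}S_n\|\to\infty$ in probability.

\smallskip
In the two remaining cases we partition $\Sg$ into countably many cells $\Sg_p$.
We put $\nu_p=\int_{\Sg_p}\sigma^2d\mu$, discard the cells with $\nu_p=0$, and
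use the orthonormal vectors $f_p=\nu_p^{-1/2}\sigma1_{\Sg_p}$.

\smallskip
\emph{Martingale differences.} Take the cells
\[
\Sg_p=\{\varrho_p/2<|a|\le\varrho_p,\ \alpha_p/2<\alpha\le\alpha_p\},
\]
where $\varrho_p$ and $\alpha_p$ are integer powers of two. Then
$\alpha_p\le\varrho_p\le\varrho_*$, and for each $q$ only finitely many cells
have $\alpha_p>1/q$. Since $\cI_1=\infty$, the series
$\sum_p\nu_p/(\varrho_p\alpha_p)$ diverges. So there are disjoint finite sets
$\Lambda_q$ of indices and probability vectors $(\pi_p)_{p\in\Lambda_q}$ with
\[
\alpha_p\le\frac1q\quad\text{and}\quad
\pi_p\le\frac{\nu_p}{q^3\varrho_p\alpha_p}\qquad\text{for }p\in\Lambda_q .
\]
Put $J_p=\varrho_p/\alpha_p$, let $L_q$ be a common multiple of the numbers
$Q(\varrho_p)^{J_p+1}$, $p\in\Lambda_q$, and let $n_q=4^qL_q$. To obtain
$\omega^q$, draw $p\in\Lambda_q$ with probability $\pi_p$ and take the word of
Lemma \ref{word} with
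\[
\varrho=\varrho_p,\quad J=J_p,\quad f=f_p,\quad\ell=L_q,\quad w_i=1,\quad
y_{i1}=\pm q\alpha_p\sqrt{n_q}.
\]
Here $\varrho^{-1}\sum_i\|z_i\|_2=q\sqrt{n_q}$, so \eqref{gain} holds. By
\eqref{freq}, for $p\in\Lambda_q$ and almost all $s\in\Sg_p$,
\[
\tilde\sigma^2(s):=E|\eps_0'(s)|^2
\le\frac q{n_q}\,\pi_pJ_p\,q^2\alpha_p^2n_q\,\frac{\sigma^2(s)}{\nu_p}
\le\sigma^2(s),
\]
and $\tilde\sigma^2=0$ elsewhere. Let
$\eps_k''=\chi_k(\sigma^2-\tilde\sigma^2)^{1/2}$, where the $\chi_k$ are fair
signs independent of each other and of everything else. Then
$\eps=\eps'+\eps''$ belongs to $\cE_1$ and has variance function $\sigma^2$.
Proposition \ref{glue} gives \eqref{expl}.

\smallskip
\emph{White noise.} We feed the process its own coefficients, conjugated and in
reverse order. As with the Hilbert matrix in Menshov's divergent orthogonal
series, the point is that this pattern has a small Fourier transform.

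Divide each set $\{2^{-r-1}<\alpha\le2^{-r}\}$ into finitely many cells on which
$d$ varies by at most $2^{-r-2}$. Let $d_p,a_p,\alpha_p$ now denote the values
of $d,a,\alpha$ at a fixed point of $\Sg_p$. Then $|a-a_p|\le\alpha_p/2$ on
$\Sg_p$. Since $\cI_2=\infty$, there are disjoint finite sets $\Lambda_q$ and
probability vectors $(\pi_p)_{p\in\Lambda_q}$ with $\alpha_p\le1/q$ and
$\pi_p\le\nu_p/(q^3\alpha_p^2)$. For $p\in\Lambda_q$ and $\ell=L_q$ define
\[
x_p=c_0\,q|a_p|\alpha_p\sqrt{n_q},\qquad
o^p_{\ell+1-m}=x_p\ell^{-\alpha_p}m^{-\overline{d_p}}\quad(1\le m\le\ell),
\]
and $o_j^p=0$ for other $j$. The constant $c_0>0$ will be chosen below,
depending only on $\|N\|_{op}$. The word $\omega^q$ is
$(\Theta o^p_jf_p)_{j=1}^{\ell}$, where $p$ is drawn with probability $\pi_p$
and $\Theta$ is independent and uniform on the unit circle.

By Lemma \ref{kernel} we have, uniformly on $\Sg_p$ as $\ell\to\infty$,
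\[
\ell^{-a-\overline{a_p}}\sum_{m=1}^\ell b(m)\,m^{\overline{a_p}-1}
\longrightarrow\frac1{a(a+\overline{a_p})} .
\]
Also $|a(a+\overline{a_p})|\le\frac{15}4|a_p|\alpha_p$. We can therefore fix
$L_q$ so large that $\|L_q^{-A}\Gamma(\omega^q)\|\ge c_0q\sqrt{n_q}/4$ surely.
Thus \eqref{gain} holds.

Next we complete $\eps'$ to a white noise. Write $\eps'_k=\sum_p\xi_k^pf_p$.
Because of the independent signs and phases, the sequences $\xi^p$ are centered
and mutually uncorrelated, and $E\xi_k^p\xi_0^p=0$. For $p\in\Lambda_q$, Lemma
\ref{kernel} bounds the spectral density of $\xi^p$:
\begin{equation}\label{spec}
\begin{split}
\phi_p(t):=\sum_kE\big(\xi^p_k\overline{\xi^p_0}\big)e^{-\ii kt}
&=\frac{q\pi_p}{\lambda n_q}\Big|\sum_jo_j^pe^{-\ii jt}\Big|^2\\
&\le C\,\frac{q\pi_p}{n_q}\,\frac{x_p^2}{|a_p|^2}\le Cc_0^2\nu_p .
\end{split}
\end{equation}
For all other $p$ we have $\xi^p=0$ and $\phi_p=0$. Choose $c_0$ so that
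$\phi_p\le\nu_p$. By the Fej\'er--Riesz theorem, the nonnegative trigonometric
polynomial $\nu_p-\phi_p$ is the spectral density of a finite moving average
$\chi^p$ of independent standard complex normal variables. Take the $\chi^p$
independent of each other and of everything else, and let
$\eps''_k=\sum_p\chi_k^pf_p$. Then $\eps=\eps'+\eps''$ is uncorrelated with
variance function $\sigma^2$, and Proposition \ref{glue} gives \eqref{expl}.

For (D2) we must bound the mean square of the maximum of the first $n$ partial
sums of $\chi^p$ and of $\xi^p$ by $Cn\nu_p$. A sum of $r$ consecutive terms of
$\chi^p$ is Gaussian with variance at most $r\nu_p$. By dyadic chaining, the
maximum has $L_4(P)$ norm at most
\[
C\sum_{2^i\le n}\big(n2^{-i}(2^i\nu_p)^2\big)^{1/4}\le C\sqrt{n\nu_p}.
\]
A partial sum of $\xi^p$ consists of the contributions of the completed words
and of a part of one more word. Doob's inequality, applied to the signs with
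everything else fixed, gives
\[
E\max_{k\le n}\Big|\sum_{j=1}^k\xi_j^p\Big|^2
\le10\,\frac{q\pi_p}{\lambda n_q}\sum_{r\in\Z}\max_{k\le n}
\Big|\sum_{j=r+1}^{r+k}o_j^p\Big|^2 .
\]
Put $m=\ell+1-r-n$. The inner sum vanishes if $m\le-n$. It is at most
$Cx_p/|a_p|$ in modulus by Lemma \ref{kernel}, and at most $nx_p/m$ if $m>n$.
The series over $r$ is therefore at most $Cnx_p^2/|a_p|^2$, and the last
inequality in \eqref{spec} gives the required bound.

By these bounds and $\sum_p\nu_p<\infty$, it suffices to check (D1) for finitely
many coordinates $p$. The partial sums of $(\xi^p)_p$ then differ by a bounded
amount from a centered random walk with bounded steps, one step for each
completed word. The number of words completed by time $n$ is asymptotic to
$n/\lambda$. So Donsker's theorem with a random change of time yields
independent complex Brownian motions with variances $\phi_p(0)$. The moving
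averages $\chi^p$ yield independent complex Brownian motions with variances
$\nu_p-\phi_p(0)$. This proves (D1), and $(\eps_k)\in\cE_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(ii)]
Put $\varrho=\frac32|\tau|\le\varrho_*$ and $Q=Q(\varrho)$. Since $1+\ii\tau$
belongs to the essential range of $d$, the set
$\{\varrho/2\le|a|\le\varrho,\ \alpha\le\delta\}$ has positive measure for every
$\delta>0$. Let
\[
x_l=Q^{2^{l+2}},\quad V_l=(x_l,x_{l+1}],\quad
\pi_l=P(\Xi\in V_l),\quad v_l=E[\Xi;\,\Xi\in V_l].
\]
By \eqref{series} there are disjoint finite sets $\Lambda_q$ of indices $l\ge0$
with $v_l>0$ and $4^qE\Xi\le Q^{2^{l+1}}$, such that
$\sum_{l\in\Lambda_q}\sqrt{2^lv_l}\ge q^{3/2}$.

We take $\omega^q$ from Lemma \ref{word}, with $J=\sum_{l\in\Lambda_q}2^l$ and a
unit vector $f$ that satisfies \eqref{supp} and vanishes outside
$\{\alpha\le1/(4q)\}$. Let $\ell=L_q$ be a large multiple of $Q^{J+1}$ and
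$n_q=4^q\ell$. Going through $\Lambda_q$ in increasing order, assign $2^l$
consecutive blocks to $l$. If block $i$ is assigned to $l$, put
\[
w_i=\Big\lfloor\frac{n_q\pi_l}{q2^l}\Big\rfloor,
\]
and let $y_{iu}^2\|A^{-1}f\|^2$ have the law of $\Xi$ given $\Xi\in V_l$. Such a
block has $i<2^{l+1}$, so that
\[
w_i\le4^q\ell\,\frac{E\Xi}{x_l}\le\ell Q^{-2^{l+1}}\le\ell_{i+1},
\]
as required. Choose $\ell$ so large that $w_i\ge1$ and
$E|z_i|\ge\frac12\|z_i\|_2$ for all $i$. This is possible because
$E|z_i|/\|z_i\|_2\to\sqrt{2/\pi}$ by the central limit theorem. Since
$\|A^{-1}f\|\le2/\varrho$, we have $Ez_i^2\ge\varrho^2n_qv_l/(8q2^l)$. Hence
\[
\frac1\varrho\sum_{i=1}^J\|z_i\|_2
\ge\sqrt{\frac{n_q}{8q}}\sum_{l\in\Lambda_q}\sqrt{2^lv_l}
\ge q\sqrt{\frac{n_q}8},
\]
and \eqref{gain} holds.

At most $n_q\pi_l/q$ nonzero letters of $\omega^q$ are assigned to $l$. So
\eqref{freq} gives $P(\|A^{-1}\eps_0'\|^2\in V)\le P(\Xi\in V)$ for all Borel
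sets $V\subset(0,\infty)$. Consequently
\[
\frac{P(\Xi\in\cdot\,)-P(\|A^{-1}\eps'_0\|^2\in\cdot\,,\ \eps'_0\ne0)}
{P(\eps'_0=0)}
\]
is a probability measure on $[0,\infty)$. Let $(\chi_k)$ be an i.i.d.\ sequence
of symmetric real variables, independent of everything else, whose squares have
this law. Fix a unit vector $f_0$ that vanishes outside $\{\alpha\le\frac14\}$
and put $\eps''_k=1\{\eps'_k=0\}\chi_kAf_0$. Then $\eps=\eps'+\eps''$ is a
martingale difference sequence and $\|A^{-1}\eps_0\|^2$ has the law of $\Xi$. Its
variance function is integrable and vanishes outside $\{h\ge\frac34\}$, so it is
admissible. The events $\{\eps'_k=0\}$ do not depend on the signs, and
Proposition \ref{glue} completes the proof.
\end{proof}

\appendix
\section{Proofs of the preliminary results}

\begin{proof}[Proof of Lemma \ref{kernel}]
The function $x^{-d}$ has total variation $|d|r^{-h}/h\le Cr^{-h}$ on
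$[r,\infty)$. Hence $b(m)$ differs from $\int_1^mx^{-d}dx=(m^a-1)/a$ by at most
$C$. As $|a|\le C$, this proves the first bound, and the second one for $t=0$.

For $0<|t|\le\pi$ put $r=\min(m,\lceil1/|t|\rceil)$. Summation by parts bounds
the sum over $j\le r$ by $(1+r|t|)\max_{j\le r}|b(j)|\le Cm^\alpha/|a|$. If
$r<m$, we sum by parts the other way, using that the partial sums of
$e^{\ii jt}$ are at most $\pi/|t|$ in modulus. The sum over $r<j\le m$ is then at
most $C|t|^{-1}r^{-h}\le Cr^\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{max1}]
We may assume $g\ne0$. Let $M_k=\xi_1+\dots+\xi_k$, fix $\delta>0$, and put
$M_k^*=\delta+\max_{j\le k}\|M_j\|$ and $\vartheta=(|g|_\infty/|g|_v)^{1/2}$.
Define $\tau_0=0$ and
\[
\tau_i=\inf\{k\in(\tau_{i-1},m]:\|M_k-M_{\tau_{i-1}}\|>\vartheta M_k^*\},
\qquad\inf\emptyset=\infty .
\]
For $0\le i\le m$ put $Y_i=M_{\tau_i\wedge m}$ and $r_i=M^*_{\tau_i\wedge m}$.
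Let $\Delta_i=Y_i-Y_{i-1}$ and $Z=\sum_{i=1}^m\|\Delta_i\|^2/r_i$.

The path $M'$ that equals $Y_i$ on $[\tau_i,\tau_{i+1})$ has total variation at
most $Z/\vartheta$ and stays within $\vartheta M_m^*$ of $M$. Apply the triangle
inequality to the increments of $M'$ and \eqref{abel} to those of $M-M'$. This
gives
\[
\cM(g,\xi)\le|g|_\infty Z/\vartheta+|g|_v\vartheta M_m^*
=\sqrt{|g|_\infty|g|_v}\,(Z+M_m^*).
\]
To estimate $Z$, insert
$\|\Delta_i\|^2=\|Y_i\|^2-\|Y_{i-1}\|^2-2\re\langle Y_{i-1},\Delta_i\rangle$.
Since $\|Y_i\|\le r_i$,
\[
\sum_{i=1}^m\frac{\|Y_i\|^2-\|Y_{i-1}\|^2}{r_i}
\le r_m+\sum_{i=1}^{m-1}r_i^2\Big(\frac1{r_i}-\frac1{r_{i+1}}\Big)\le2M_m^*,
\]
and
$2|\langle Y_{i-1},\Delta_i\rangle|(r_{i-1}^{-1}-r_i^{-1})\le4(r_i-r_{i-1})$.
Therefore
\[
Z\le6M_m^*+2\Big|\sum_{i=1}^m\re\langle Y_{i-1}/r_{i-1},\Delta_i\rangle\Big| .
\]
By optional sampling the last sum is a martingale transform, and its $L_2(P)$
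norm is at most $\|M_m\|_2$. Doob's inequality yields
$\|Z+M_m^*\|_2\le7\delta+16\|M_m\|_2$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{max2}]
We use the Rosenthal inequality for Hilbert space-valued martingale differences
$\xi_j'$ \citep[Theorem 4.1]{Pi}:
\[
E\max_k\Big\|\sum_{j\le k}\xi'_j\Big\|^4
\le CE\Big(\sum_jE(\|\xi'_j\|^2\mid\cF_{j-1})\Big)^2+C\sum_jE\|\xi'_j\|^4 .
\]
Put $m_i=m2^{-i}$ and $g^i(j)=g(j)1\{m_{i+1}<j\le m_i\}$, for those $i\ge0$ with
$m_i\ge1$. Then $g=\sum_ig^i$ and $|g^i|_v\le4$. By Lemma \ref{max1},
\[
E\,\cM\Big(\sum_{i<q}g^i,\xi\Big)\le C\sqrt{qvm}.
\]

Now let $i\ge q$, so that the conditional variances are at most $2^{i/8}$. Put
$t_i=\sqrt m\,2^{-i/4}$ and write
\[
\xi_j=\xi'_{ij}+\xi''_{ij}-E(\xi''_{ij}\mid\cF_{j-1}),\qquad
\xi''_{ij}=\xi_j1\{\|\xi_j\|>t_i\}.
\]
The conditional expectations contribute at most
$m_i2^{i/8}/t_i=\sqrt m\,2^{-5i/8}$ to $\cM(g^i,\xi)$.

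Call the $2^i$ sets $((r-2)m_i,rm_i]\cap\{1,\dots,m\}$, $1\le r\le2^i$, the
windows of level $i$. Each has at most $3m_i$ elements, and for every $k$ the
indices $j$ with $1\le k-j+1\le m_i$ lie in a single window. The $\xi'_{ij}$ are
martingale differences bounded by $2t_i$, with conditional variances at most
$2^{i/8}$. Applying \eqref{abel} and Rosenthal's inequality in each window, we
get
\[
E\,\cM(g^i,\xi'_i)^4\le C2^i\big(m_i^22^{i/4}+m_it_i^22^{i/8}\big)
\le Cm^22^{-3i/8}.
\]
Summed over $i\ge q$, these two contributions have expectation at most
$C\sqrt m\,2^{-q/16}$.

It remains to treat the $\xi''_{ij}$. We have
$P(\|\xi_j\|>t_i\mid\cF_{j-1})\le2^{i/8}/t_i^2$. Hence the probability that, for
some $i\ge q$, a window of level $i$ contains three indices with $\|\xi_j\|>t_i$
is at most
\[
\sum_{i\ge q}2^i\big(3m_i2^{i/8}/t_i^2\big)^3
\le27\sum_{i\ge q}2^{-i/8}\le C2^{-q/8}.
\]
Suppose this does not happen, and fix $k$. An index $j$ contributes to
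$\sum_{i\ge q}(g^i*\xi''_i)_k$ for at most one $i$, and its contribution has
norm at most $\|\xi_j\|$. For such an index let $r$ be the least integer
$r\ge q$ with $\|\xi_j\|>t_r$. Then $r\le i$, so that $k-j+1\le m_r$. Thus each
value of $r$ occurs at most twice. If $r>q$, then $\|\xi_j\|\le t_{r-1}$. It
follows that
\[
\max_k\Big\|\sum_{i\ge q}(g^i*\xi_i'')_k\Big\|
\le2\max_j\|\xi_j\|+2\sum_{r\ge q}t_r .
\]
The right side has expectation at most $2\sqrt{mv}+C\sqrt m\,2^{-q/4}$. Take
for $Z\sqrt m$ the sum of the four bounds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{red}]
Fix an integer $T\ge1$. For each $k$, let $X'_k$ be the sum of any set of terms
of \eqref{process} with $j\ge Tn$. By orthogonality,
$E|X'_k(s)|^2\le\sigma^2(Tn)^{1-2h}/(2h-1)$. Minkowski's inequality at each $s$
gives
\begin{equation}\label{tail}
E\max_{k\le n}\Big\|n^{-H}\sum_{l=1}^kX'_l\Big\|^2
\le\int_\Sg\frac{T^{1-2h}\sigma^2}{2h-1}\,d\mu .
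\end{equation}
The right side tends to zero as $T\to\infty$.

Assume first that $\alpha\ge\delta>0$ on $\Sg$. Let $B_n$ be the polygonal line
with $B_n(0)=0$ and increments $n^{-1/2}\eps_k$ over $[(k-1)/n,k/n]$, $k\in\Z$.
By (D1) and stationarity, $B_n$ converges in distribution to $B$ in
$C([-T,1],\Hi)$. The terms of \eqref{process} with $j<Tn$ contribute
\[
\frac1n\sum_{j=0}^{Tn-1}\Big(\frac{j+1}n\Big)^{-N}
\Big(B_n\Big(t-\frac jn\Big)-B_n\Big(-\frac jn\Big)\Big)
\]
to $n^{-H}\zeta_n(t)$. The map $x\mapsto x^{-N}$ is norm continuous and
$\|x^{-N}\|_{op}\le\max(1,x^{\delta-1})$. So these Riemann sums converge
uniformly in $t$ whenever the paths $B_n$ converge uniformly. By the extended
continuous mapping theorem they converge in distribution to
\[
G^T(t)=\int_0^Tx^{-N}\big(B(t-x)-B(-x)\big)\,dx .
\]
The stochastic Fubini theorem gives
\[
G(t)-G^T(t)=\int_0^t\int_{-\infty}^{x-T}(x-u)^{-N}\,dB(u)\,dx,
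\]
so $E\sup_t\|G(t)-G^T(t)\|^2$ is also bounded by the right side of
\eqref{tail}. Letting $T\to\infty$ proves \eqref{fclt}.

In general, this argument applies to the innovations
$1_{\{\alpha\ge\delta\}}\eps_k$. Since the paths of $G$ have compact range,
$1_{\{\alpha<\delta\}}G\to0$ uniformly, almost surely, as $\delta\to0$. It
remains to bound $1_{\{\alpha<\delta\}}n^{-H}S_k$ for $k\le n$. Put
$\xi_j=\eta^\delta_{j-n}$. By \eqref{Sk},
\[
1_{\{\alpha<\delta\}}n^{-H}S_k
=n^{-1/2}\big((g_n*\xi)_{n+k}-(g_n*\xi)_n\big)+R_k,
\]
where $R_k$ collects the innovations with index at most $-n$. By \eqref{tail}
with $T=1$,
\[
E\max_{k\le n}\|R_k\|^2\le\int_{\{\alpha<\delta\}}\frac{\sigma^2}{2h-1}\,d\mu
\longrightarrow0\qquad(\delta\to0).
\]
Hence \eqref{crit} implies \eqref{fclt}. Even without \eqref{crit},
orthogonality and \eqref{gn} give
$E\|(g_n*\xi)_k\|^2\le CnE\|\eta_0^\delta\|^2$ for all $k\le2n$, which proves
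the convergence of the finite-dimensional distributions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{glue}]
(i) The sequence $(\eps'_k)$ is a factor of a tower with integrable height over
a Bernoulli shift, hence ergodic. Let $\omega$ denote the signed mixture of the
words. For bounded measurable $\varphi$, the definition of $(\eps'_k)$ gives
\[
E\big[\eps'_0\,\varphi(\eps'_{-1},\eps'_{-2},\dots)\big]
=\frac1\lambda\sum_{j\ge1}
E\big[\omega_j\,\varphi(\omega_{j-1},\dots,\omega_1,\omega^-)\big],
\]
where $\omega^-$ lists the letters of the earlier words and is independent of
$\omega$. If the $\omega^q$ are martingale words, then so is $\omega$, and every
term vanishes.

(ii) Number the words so that word $0$ covers time $0$. Let $T_i$ be the last
position of word $i$, $\theta_i$ its sign, and $\Gamma_i$ the response to the
unsigned word. By \eqref{Sk}, for $i\ge1$,
\[
S_{T_i}=\theta_i\Gamma_i+Y_i,
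\]
where $Y_i$ does not depend on $\theta_i,\theta_{i+1},\dots$. Let $n=n_q$. Call
$i\in[1,n/2]$ good if word $i$ is a copy of $\pm\omega^q$ for which the event in
\eqref{gain} occurs. Since $4^{-q\alpha}\ge\frac1{16}$ on $\{\alpha\le2/q\}$, a
good index has $\|n^{-H}\Gamma_i\|\ge cq/16$. By the triangle inequality, at
least one value of $\theta_i$ then gives $\|n^{-H}S_{T_i}\|\ge cq/16$.

Let $K_q$ be the number of good indices. Condition on everything except
$\theta_1,\theta_2,\dots$, and reveal these signs one at a time. We obtain
\[
P\Big(\max_{k\le n}\|n^{-H}S_k\|<\frac{cq}{16}\Big)
\le P\big(T_{\lfloor n/2\rfloor}>n\big)+E\,2^{-K_q}.
\]
As $q\to\infty$, the first term tends to zero by the law of large numbers,
because $\lambda<2$. The second tends to zero because $K_q$ is binomial with
mean at least $cq/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{word}]
The position of the letter containing $y_{iu}$ is determined by the blocks
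before block $i$, and the letters preceding it do not involve $y_{iu}$. So
$\omega$ is a martingale word. Block $i$ has length $w_i+e_i\le3\gamma\ell_i$.
The blocks after it thus have total length at most $6\gamma\ell_{i+1}$, and the
whole word has length at most $6\gamma\ell_1\le\ell$.

The letter containing $y_{iu}$ enters $\Gamma(\omega)$ with the weight
$b(e_i+R_{iu})$, where
\[
R_{iu}=w_i-u+1+\sum_{r>i}(w_r+e_r).
\]
This variable depends only on the later blocks, and
\begin{equation}\label{rest}
R_{iu}+1\le8\gamma\ell_{i+1}\le\frac{\ell_i}{2\varrho_*}
\le\min(1,\gamma-1)\,\ell_i .
\end{equation}
Define
\[
\psi_i(m)=\re\int_\Sg\ell^{-\alpha}\ell_i^{\,\ii\im d}\,b(m)\,|f|^2\,d\mu,
\qquad F_i=\sum_{u=1}^{w_i}y_{iu}\psi_i(e_i+R_{iu}).
\]
Then $F:=\sum_iF_i=\re\langle\ell^{-\alpha}\Gamma(\omega),f\rangle
\le\|\ell^{-A}\Gamma(\omega)\|$. By Lemma \ref{kernel} and \eqref{supp},
$|\psi_i(m)|\le C/\varrho$ for $m\le\ell$.

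We claim that the longer pause always increases the weight:
\begin{equation}\label{incr}
D_{iu}:=\psi_i(e_i^++R_{iu})-\psi_i(e_i^-+R_{iu})\ge c/\varrho .
\end{equation}
By \eqref{rest}, every $j$ with $e_i^-+R_{iu}<j\le e_i^++R_{iu}$ lies in
$[\ell_i,\gamma^2\ell_i]$. On $\{f\ne0\}$ we therefore have
$|\im d|\log(j/\ell_i)\le1$, and so
\[
\re\big(\ell^{-\alpha}\ell_i^{\,\ii\im d}j^{-d}\big)
\ge\frac{\cos1}{j}\Big(\frac{\ell_i}{\ell}\Big)^{\alpha}
\ge\frac{Q^{-\varrho}}{2j}\ge\frac cj .
\]
Here we used $J\alpha\le\varrho$ and
$Q^\varrho\le e^{1/2}(17\varrho_*)^{\varrho_*}$. Again by \eqref{rest}, the sum
of $1/j$ over these $j$ is at least
\[
\log\frac{\gamma\ell_i+R_{iu}+1}{\ell_i+R_{iu}+1}
\ge\log\frac{\gamma+1}2\ge\frac{\log\gamma}2=\frac1{4\varrho}.
\]
This proves \eqref{incr}.

Now write
\[
F_i=\sum_uy_{iu}\psi_i(e_i^-+R_{iu})+1\{z_i>0\}\sum_uy_{iu}D_{iu},
\]
and condition on the later blocks, which are independent of block $i$. The first
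sum has mean zero. By exchangeability and symmetry,
$E[y_{iu};\,z_i>0]=E|z_i|/(2w_i)$, so \eqref{incr} gives
$EF_i\ge c\|z_i\|_2/\varrho$. Orthogonality of the $y_{iu}$ gives
$\|F_i\|_2\le C\|z_i\|_2/\varrho$. Hence
\[
\frac c\varrho\sum_i\|z_i\|_2\le EF\le\|F\|_2\le\frac C\varrho\sum_i\|z_i\|_2 ,
\]
and the Paley--Zygmund inequality $P(F\ge EF/2)\ge(EF)^2/(4EF^2)$ finishes the
proof.
\end{proof}

\end{document}
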